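# Oscillatory associative memory addressed by the color of weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active noise has been reported to improve an oscillator associative memory by deepening the energy wells of its patterns. Here, we ask how far the noise can change what such a network recalls. We keep the pair interactions and the second-harmonic stabilization of that model, but allow the pattern-encoding couplings to have either sign and to contain higher harmonics. We prove that one Hamiltonian can hold several banks of patterns, with the persistence time of the noise alone deciding which banks are retrieved. For any finite list of persistence times and strong enough stabilization, every assignment of banks to persistence times can be realized. A selected pattern is recovered from a corrupted cue and kept for a time exponential in the number of oscillators, while a pattern from any other bank is lost in bounded time. With the fifth harmonic alone, sufficiently persistent noise erases Hebbian patterns and retrieves anti-Hebbian ones. The results hold for weak pattern couplings, weak noise, and small extensive loading, and they do not assume a short persistence time.

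---

In an equilibrium associative memory, the energy landscape determines what can be recalled [1,2]. Noise that violates detailed balance loosens this link. Behera *et al.* [3] found that temporally correlated, or active, noise enlarges the retrieval phase of a Hopfield network. Du, Behera, and Vaikuntanathan [4] found the same for phase oscillators whose patterns are stabilized by a second-harmonic coupling, in the spirit of Ref. [5].

The evidence in Ref. [4] consists of simulations and a replica calculation for a truncated effective Hamiltonian. In that Hamiltonian, noise of strength $T$ and persistence time $\tau$ multiplies the first- and second-harmonic couplings by $1+2\tau T$ and $1+8\tau T$. For harmonic $k$, the same truncation gives $1+2k^2\tau T$. This suggests that activity reinforces the memories already present at equilibrium, and does so more strongly for more nonlinear couplings.

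Here, we show that nonlinearity allows much more. At weak coupling, weak noise, and small extensive loading, the patterns retrieved at different persistence times can be prescribed independently. In particular, active noise can retrieve an extensive set of patterns that passive noise of equal strength erases, and conversely. We also show that, in this regime, such reversals require a nonmonotone coupling function. This excludes the cosine used in Ref. [4].

Our analysis builds on the theory of a single particle in colored noise. Optimal escape paths were studied in Refs. [6,7], which show that the largest force, rather than the barrier height, controls escape at large $\tau$. The linear response of an escape action to a perturbation is the logarithmic susceptibility of Ref. [8]. Noise color can also reverse a ratchet current [9]. In networks, selective access to memories has been obtained by gating neurons or synapses [10], whereas our network is never modified. Finally, rigorous retrieval at small extensive loading goes back to Newman's energy barriers [11]. We use a similar union bound over small sets of sites, but replace the energy argument by a dynamical one.

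Sec. I defines the model, and Sec. II states the results. In Sec. III, we reduce retrieval to the sign of a single-oscillator quantity and then control that sign. We conclude in Sec. IV. The appendices prove the reduction.

## I. MODEL

We call a function $g$ *admissible* if it is smooth and even and satisfies $g(\theta+\pi)=-g(\theta)$. A *waveform* is an admissible function $f$ with $f(0)=1$, for example $\cos k\theta$ with $k$ odd.

Consider $N$ oscillators and a fixed number $K$ of banks. Bank $a$ has a waveform $f_a$, a sign $\kappa_a=\pm1$, and $p=\lfloor\alpha N\rfloor$ patterns $\boldsymbol\xi^{a\mu}\in\{\pm1\}^N$. All pattern elements are independent uniform signs. The Hamiltonian is

$$
H=-\frac{\lambda}{2N}\sum_{a=1}^K\kappa_a\sum_{\mu=1}^p\sum_{i,j=1}^N\xi_i^{a\mu}\xi_j^{a\mu}f_a(\theta_i)f_a(\theta_j)-\frac{\epsilon}{4N}\sum_{i,j=1}^N\cos2\theta_i\cos2\theta_j, \tag{1}
$$

with $\lambda,\epsilon>0$. A bank is Hebbian if $\kappa_a=1$ and anti-Hebbian otherwise. The model of Ref. [4] has one Hebbian bank with $f_1=\cos\theta$. Note that the energy of a configuration in $\{0,\pi\}^N$ does not depend on the waveforms.

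As in Ref. [4], the phases obey

$$
\dot{\boldsymbol\theta}=-\nabla H+\boldsymbol\eta,\qquad \langle\eta_i(t)\eta_j(t')\rangle=\frac T\tau\,\delta_{ij}\,e^{-|t-t'|/\tau}, \tag{2}
$$

where $\boldsymbol\eta$ is a centered stationary Gaussian process, independent of the patterns. The value $\tau=0$ denotes passive noise, with covariance $2T\delta_{ij}\delta(t-t')$.

The overlap with a target pattern $\boldsymbol\xi$ is $m=N^{-1}\sum_i\xi_i\cos\theta_i$. Fix $\delta\in(0,1/2)$, as small as desired. A *cue* is an initial configuration in $\{0,\pi\}^N$ with $m\ge2\delta$, chosen as a function of the target alone. Thus nearly half of its entries may be wrong.

We say that a bank is

- *retrieved* if $m(t)\ge1-\delta$ for all $t_0\le t\le e^{cN}$;
- *erased* if $m(t)$ falls to $\delta$ at some time $t\le t_0$.

In both cases, $t_0$ and $c>0$ are independent of $N$. For large $N$, the event must have probability at least $1-e^{-cN}$ for each target in the bank and each cue.

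Fix $\epsilon$, $\delta$, the waveforms, the signs, and finitely many persistence times. A statement holds *in the weak regime* if it holds for every small enough $\lambda>0$, every $T>0$ small enough given $\lambda$, and every $\alpha>0$ small enough given $\lambda$ and $T$. None of these thresholds depends on $N$.

## II. RESULTS

**Theorem 1.** *Let $\tau_0=0$, and let $\tau_1,\dots,\tau_n>1/(2\epsilon)$ be distinct. If $n=1$, any $\tau_1>0$ is allowed. For each bank and each $j=0,\dots,n$, prescribe either retrieval or erasure. Then there are signs and trigonometric polynomial waveforms for which, in the weak regime, every bank behaves as prescribed at every $\tau_j$. A bank is Hebbian exactly when it is to be retrieved at $\tau_0$.*

The Hamiltonian and the noise strength are the same for all $j$. Any finite list of distinct positive persistence times satisfies the hypothesis once $\epsilon$ is large enough. For example, there is a network with $n$ Hebbian banks in which passive noise retrieves all the banks, while noise of persistence time $\tau_a$ retrieves only bank $a$. There is another with the same active behavior in which passive noise retrieves none.

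The simplest reversal needs no designed waveform.

**Theorem 2.** *Consider a bank with waveform $f$ and sign $\kappa$, together with any other banks. The following statements hold in the weak regime.*

*(i) At $\tau=0$, the bank is retrieved if $\kappa=1$ and erased if $\kappa=-1$. If $f$ is monotone on $[0,\pi/2]$, the same holds at each $\tau>0$.*

*(ii) Let $f=\cos k\theta$ with $k$ odd, and let $\epsilon\tau$ exceed a constant depending only on $k$. The bank is retrieved if $\kappa\sin(k\pi/4)>0$ and erased if $\kappa\sin(k\pi/4)<0$.*

Table I shows the first cases. For $k=5$, active noise reverses the effect of the coupling, which a positive factor such as $1+2k^2\tau T$ cannot describe.

| Waveform | Sign | Passive noise | Large $\epsilon\tau$ |
|---|---|---|---|
| $\cos\theta$, $\cos3\theta$ | Hebbian | retrieved | retrieved |
| $\cos5\theta$, $\cos7\theta$ | Hebbian | retrieved | erased |
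| $\cos5\theta$, $\cos7\theta$ | anti-Hebbian | erased | retrieved |

*Table I. Behavior of a bank in the weak regime.*

## III. THEORY

Rescaling time maps $(\lambda,\epsilon,T,\tau)$ to $(\lambda/2\epsilon,\,1/2,\,T/2\epsilon,\,2\epsilon\tau)$. We therefore set $\epsilon=1/2$ and write $b(\theta)=\frac12\sin2\theta$. The letters $C$ and $c$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

### A. Effective coupling

For an admissible $g$, consider one oscillator in a small field $h$, driven by a deterministic *control* $u$:

$$
\dot x=F_h(x)+u,\qquad F_h=-b+hg'. \tag{3}
$$

We call a solution an *orbit*. For small $|h|$, the zeros of $F_h$ modulo $2\pi$ are simple. They are the wells $0$ and $\pi$ and the barriers $\pm\theta_h$, where $\theta_h$ is smooth in $h$ and equals $\pi/2$ at $h=0$.

Controls belong to the Hilbert space $\mathcal H$ with

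$$
\langle u,v\rangle=\int_{\mathbb R}(uv+\tau^2\dot u\dot v)\,dt,
$$

which is $L^2(\mathbb R)$ when $\tau=0$. The *cost* of a control is $I(u)=\|u\|^2/4$. Let $S(h)$ be the infimum of the cost over orbits with $x(-\infty)=0$ and $x(+\infty)=\theta_h$, and put $S=S(0)$. An *instanton* is a minimizing orbit at $h=0$. We will not need it to be unique.

The next lemma, proved in Appendix A, collects the instanton equations [6,7] in the form we use.

**Lemma 1.** *Instantons exist and are strictly increasing. For each of them, $\int b(x)^2dt\le4S$, and $\psi=u-\tau^2\ddot u$ is positive and satisfies*

$$
\dot\psi=b'(x)\psi,\qquad u=\frac{A+B}2,\qquad 2\psi\dot x=AB, \tag{4}
$$

*where $A(t)=\int_0^\infty e^{-s}\psi(t-\tau s)\,ds$ and $B(t)=\int_0^\infty e^{-s}\psi(t+\tau s)\,ds$.*

We normalize instantons by $x(0)=\pi/4$. Then $\psi$ increases for $t<0$ and decreases for $t>0$. Since $|\dot\psi|\le\psi$ and $u(0)>b(\pi/4)$,

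$$
\frac{\psi}{1+\tau}\le A,B\le\psi(0),\qquad \frac12\le u(0)\le\psi(0)\le(1+\tau)u(0). \tag{5}
$$

Define the *gain* of $g$ along an instanton by

$$
\zeta=-\frac12\int\psi\,g'(x)\,dt=-\int_0^{\pi/2}\omega(\theta)g'(\theta)\,d\theta,\qquad \omega(x(t))=\frac{\psi^2}{AB}. \tag{6}
$$

By Eq. (5), $0<\omega\le(1+\tau)^2$. We say that $g$ has positive (negative) gain at $\tau$ if $\zeta>0$ ($\zeta<0$) along every instanton.

**Theorem 3.** *In the weak regime, bank $a$ is retrieved at persistence time $\tau$ if $\kappa_af_a$ has positive gain at $\tau$. It is erased if $\kappa_af_a$ has negative gain.*

Appendices A and B prove this criterion. Theorem 2(i) follows at once. For $\tau=0$, we have $\omega=1$ and $g(\pi/2)=0$, so $\zeta=g(0)$. For any $\tau$, a monotone waveform has positive gain because $\omega>0$.

### B. Construction of the waveforms

We now prove Theorem 1. The idea is that different persistence times weight the bottom of a well with different power laws.

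Let $\tau=0$ or $\tau>1$, and put $\beta=\max(1,\tau)$. We claim that every instanton satisfies

$$
\psi(t)\asymp e^t,\qquad x(t)\asymp e^{t/\beta}\qquad(t\le0), \tag{7}
$$

with constants depending only on $\tau$.

For $\tau=0$, Eq. (4) gives $\dot x=b(x)$ and $\psi=2b(x)$. Hence $\tan x=e^t$, which proves the claim.

Let $\tau>1$. Lemma 1 gives $\int_{-\infty}^0x^2dt\le C$. Both $1-b'(x)$ and $1-b(x)/x$ lie in $[0,2x^2]$. For $t\le0$, it follows that $\psi(t)\asymp\psi(0)e^t$ and

$$
x(t)=\int_{-\infty}^t\exp\Big(-\int_s^t\frac{b(x)}x\Big)u(s)\,ds\asymp\int_{-\infty}^te^{-(t-s)}u(s)\,ds. \tag{8}
$$

Since $u(t)=(2\tau)^{-1}\int e^{-|t-s|/\tau}\psi(s)\,ds$, we also have

$$
e^{t/\tau}u(0)\le u(t)\le\frac{e^{t/\tau}}{2\tau}\int e^{-s/\tau}\psi(s)\,ds\le C\psi(0)e^{t/\tau}.
$$

The last integral converges because $\tau>1$. Eqs. (5) and (8) now give $x(t)\asymp\psi(0)e^{t/\tau}$. Setting $t=0$ shows that $\psi(0)\asymp1$, which proves Eq. (7).

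Any smooth function with compact support in $(0,\pi/2)$ equals $-g'$ on that interval for a unique admissible $g$. Choose a smooth $\phi:(0,\infty)\to[0,1]$ with compact support that equals $1$ on $[1,C_1]$. If $C_1$ is large enough, Eq. (7) gives

$$
\int\psi(t)\,\phi\big(x(t)/r\big)\,dt\asymp r^\beta\qquad(r\to0) \tag{9}
$$

at each of $\tau_0,\dots,\tau_n$. Indeed, the integrand vanishes unless $e^{t/\beta}\le Cr$, and it equals $\psi$ on an interval of fixed length where $e^{t/\beta}\asymp r$.

Suppose that $\tau_1,\dots,\tau_n>1$, so that the exponents $\beta_j=\max(1,\tau_j)$ are distinct. For a given bank, let $s_j=1$ if retrieval is prescribed at $\tau_j$, and $s_j=-1$ otherwise. Fix $\Lambda>2\max_j\beta_j$. For small $\nu>0$, define $g$ by

$$
-g'(\theta)=\sum_{j=0}^ns_j\,\nu^{\beta_j^2}\,\phi\big(\theta/\nu^{\Lambda-2\beta_j}\big),\qquad 0<\theta<\pi/2. \tag{10}
$$

By Eq. (9), the contribution of term $j$ to the gain at $\tau_l$ has sign $s_j$ and magnitude of order

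$$
\nu^{\Lambda\beta_l-\beta_l^2}\;\nu^{(\beta_j-\beta_l)^2}.
$$

For small $\nu$, the term $j=l$ dominates. Thus the gain at $\tau_l$ has sign $s_l$, and it is bounded away from zero over all instantons.

It remains to treat $n=1$ with $0<\tau=\tau_1\le1$. We claim that, uniformly over instantons,

$$
\liminf_{\theta\to\pi/4}\omega(\theta)\ge1,\qquad\limsup_{\theta\to0}\omega(\theta)\le1-\tau^2. \tag{11}
$$

For the first bound, Eqs. (4) and (5) give $\omega\ge\psi(t)^2/\psi(0)^2\ge\exp[-2|t\,b'(x(t))|]$. While $|x(t)-\pi/4|\le\pi/8$, the time $|t|$ is bounded because $\int b(x)^2dt\le4S$. The bound follows from $b'(\pi/4)=0$.

For the second, note that $\dot x\ge u-x$ and $u(t-s)\ge e^{-s/\tau}u(t)$ for $s\ge0$. Hence $x\ge\tau u/(1+\tau)$, and so $\dot x\le(1+1/\tau)x$. As $x(t)\to0$, we obtain $\psi(t+s)/\psi(t)\to e^s$ for each $s\ge0$. Fatou's lemma gives $\limsup\psi/B\le1-\tau$, while $\psi/A\le1+\tau$. This proves Eq. (11).

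Let $\phi_1$ and $\phi_2$ be smooth probability densities with compact support in $(0,\pi/2)$, concentrated sufficiently near $\pi/4$ and $0$, respectively. Put $-g'=(1-\tau^2/2)\phi_1-\phi_2$. The passive gain of $g$ is $-\tau^2/2$, and its active gain is at least $\tau^2/4$. The functions $\pm g$ and $\pm\cos\theta$ realize all four prescriptions.

In either case, we may replace the chosen function by a long enough Fourier partial sum $g$. This preserves the signs of the gains, since the partial sums converge in $C^1$ and $\omega\le(1+\tau)^2$. The passive gain $g(0)$ has sign $s_0$. We set $\kappa=s_0$ and $f=g/g(0)$, so that $\kappa f$ is a positive multiple of $g$. Applying Theorem 3 to the finitely many pairs of banks and persistence times proves Theorem 1. ∎

### C. Pure harmonics

To prove Theorem 2(ii), we let $\tau\to\infty$. All estimates below are uniform over instantons.

Fix $d>1/2$. Take a control equal to $d$ on an interval of length $\pi/(2d-1)$, decaying exponentially at rate $1/\tau$ on both sides. It carries an orbit from $0$ to at least $\pi/2$. Lemma 2 of Appendix A therefore gives

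$$
4S\le d^2\Big(2\tau+\frac{\pi}{2d-1}\Big).
$$

On the other hand, every instanton satisfies

$$
\frac14\le\max u^2\le\int|u\dot u|\,dt\le\frac{2S}\tau.
$$

Hence $S=\tau/8+o(\tau)$, in agreement with Refs. [6,7], and $\max u=1/2+o(1)$.

It follows that $0<\dot x\le\sin^2(x-\pi/4)+o(1)$. On bounded time intervals, $x\to\pi/4$ and so $\psi/\psi(0)\to1$. Thus $\psi(0)=o(\Psi)$, where $\Psi=\int\psi\,dt$.

Any smooth $\varphi$ satisfies $|\varphi(x)-\varphi(\pi/4)|\le C|b'(x)|$ on $[0,\pi/2]$. Since $\int\psi|b'(x)|\,dt=\int|\dot\psi|\,dt=2\psi(0)$,

$$
\int\psi\,\varphi(x)\,dt=[\varphi(\pi/4)+o(1)]\,\Psi.
$$

Taking $\varphi=b$ and using $b(x)\le u\le1/2+o(1)$, we find $4S=\int\psi u\,dt=[1/2+o(1)]\Psi$. So $\Psi=\tau+o(\tau)$. Taking $\varphi=g'$ with $g=\cos k\theta$ then gives

$$
\zeta=\frac{k\tau}2\sin\frac{k\pi}4+o(\tau). \tag{12}
$$

Theorem 2(ii) follows from Theorem 3. ∎

## IV. CONCLUSION

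We determined how freely the persistence time can control recall in an oscillator network at weak coupling, weak noise, and small extensive loading. With a monotone waveform, it does not change whether a bank is retrieved. With general waveforms, every prescription is possible for passive noise together with finitely many persistence times above $1/(2\epsilon)$. The waveforms leave the energies of the pattern configurations unchanged. They act along the escape paths, whose shape depends on the noise.

The construction is not optimized. Retrieval proceeds by activated hopping, so our bound on $t_0$ grows exponentially in $1/T$, and the loading that the proof permits is very small. We also do not follow the network after a pattern has been erased. Determining the largest loading at which noise color can serve as an address is a natural next step.

## Appendix A: Details of the instanton calculation

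### 1. Existence

For an orbit from $0$ to $\theta_h$, expand $u^2=(\dot x-F_h)^2$. The cross term integrates to $-2\int_0^{\theta_h}F_h\,d\theta>0$, so

$$
\int\big[\dot x^2+F_h(x)^2\big]dt\le4I(u). \tag{A1}
$$

**Lemma 2.** *Let $|h|$ and $r>0$ be small. Suppose that an orbit of $u$ passes from $[-r,r]$ to $\{|x|\ge\theta_h-r\}$. Then some compactly supported control $v\ge0$ with $\|v\|\le\|u\|+Cr$ carries the orbit resting at $0$ above $\theta_h$. Moreover,*

$$
2\sqrt{S(h)}\le\|u\|+Cr,
$$

*where $C$ is independent of $h$, $r$, and $u$. The infimum $S(h)$ may be restricted to orbits in $[0,\theta_h]$.*

*Proof.* By reflection, assume that the passage is upward, during $[t_1,t_2]$. Add to $|u|$ two tent functions of height $C'r$, supported on $[t_1-1,t_1]$ and $[t_2,t_2+1]$. The force $F_h$ is uniformly Lipschitz and vanishes at $0$ and $\theta_h$. For large $C'$, the first tent alone therefore moves $0$ above $r$, and the second alone moves $\theta_h-r$ above $\theta_h$. The comparison principle, followed by a distant cutoff, gives $v$.

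By continuity, a multiple $sv$ with $0<s<1$ leaves the orbit exactly at $\theta_h$ when its support ends. This orbit stays in $[0,\theta_h]$, since a nonnegative control cannot take it below $0$ or return it from above $\theta_h$. This gives the inequality. The last claim follows by applying the construction to nearly minimizing orbits and letting $r\to0$. ∎

**Lemma 3.** *At $h=0$, let $x_n$ be orbits from $0$ to $\pi/2$ with values in $[0,\pi/2]$ and $I(u_n)\to S$. After time shifts, a subsequence converges locally uniformly to an instanton, and its controls converge in $\mathcal H$.*

*Proof.* By Eq. (A1), the $x_n$ are uniformly Hölder continuous and $\int b(x_n)^2dt$ is bounded. The times at which $x_n\in[\pi/8,3\pi/8]$ are thus covered by a bounded number of unit intervals. Along a subsequence, these intervals form finitely many clusters of bounded diameter whose separations diverge. Some cluster is entered from below $\pi/8$ and left above $3\pi/8$. Shift it to the origin.

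Pass to a locally uniform limit $x$, with $u_n\to u$ weakly. Then $x$ is an orbit of $u$. It is uniformly continuous and $\int b(x)^2dt<\infty$, so $b(x(t))\to0$ as $t\to\pm\infty$. By the choice of cluster, $x$ runs from $0$ to $\pi/2$. Hence $S\le I(u)\le\liminf I(u_n)=S$, and weak convergence becomes strong convergence. ∎

### 2. Proof of Lemma 1

Lemmas 2 and 3 give existence, and Eq. (A1) gives the integral bound. For any instanton, stationarity gives $\langle u,\dot y+b'(x)y\rangle=0$ for compactly supported variations $y$. Put $E(t)=\exp\int_0^tb'(x)\,ds$ and take $y=\varphi/E$, with $\varphi$ a test function. Then $\langle u,\dot\varphi/E\rangle=0$, so the distribution $\psi=u-\tau^2\ddot u$ is a constant multiple of $E$.

Since $b'(x)\to\pm1$ as $t\to\mp\infty$, the function $\psi$ decays exponentially at both ends. Inverting $1-\tau^2\partial_t^2$ gives $u=(A+B)/2$ and $\tau\dot u=(B-A)/2$. If $\psi\le0$, then $u\le0$ and the orbit cannot cross $\pi/4$ upward. Thus $\psi>0$.

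Finally, $\frac d{dt}(\psi\dot x)=\psi\dot u$, so $2\psi\dot x-u^2+\tau^2\dot u^2$ is constant. It vanishes at $-\infty$. Therefore $2\psi\dot x=AB>0$. ∎

### 3. First variation

**Lemma 4.** *If $g$ has positive gain, there is $c>0$ such that $S(-h)<S$ and $S(h)\ge S+ch$ for all small $h>0$.*

*Proof.* Let $h_n\to0$ with $h_n\ne0$, and write $\chi_n=2\theta_{h_n}/\pi=1+\chi'h_n+O(h_n^2)$. Let $x_n$ run from $0$ to $\pi/2$ within $[0,\pi/2]$, and put $u_n=\dot x_n+b(x_n)$. Then $\chi_nx_n$ is an orbit at field $h_n$ with control

$$
v_n=\chi_nu_n+h_nG_n(x_n),\qquad h_nG_n(\theta)=-\chi_nb(\theta)-F_{h_n}(\chi_n\theta).
$$

The functions $G_n$ vanish at $0$ and $\pi/2$, and they converge in $C^1[0,\pi/2]$ to $G=\chi'(\theta b'-b)-g'$. So $|G_n|\le Cb$, $|G_n'|\le C$, and $|F_{h_n}(\chi_n\theta)|\asymp b(\theta)$. If either $u_n$ or $v_n$ is bounded in $\mathcal H$, Eq. (A1) shows that $G_n(x_n)$ is bounded in $\mathcal H$. In that case, $I(v_n)=I(u_n)+O(h_n)$.

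Suppose also that $x_n\to x$ and $u_n\to u$ as in Lemma 3. Then $G_n(x_n)\to G(x)$ weakly, and

$$
\frac{I(v_n)-I(u_n)}{h_n}\to\frac12\langle u,\chi'u+G(x)\rangle=\frac12\int\psi\big[\chi'(\dot x+b'(x)x)-g'(x)\big]dt=\zeta. \tag{A2}
$$

The term containing $\chi'$ vanishes because its integrand is a multiple of $\frac d{dt}(\psi x)$.

Taking $x_n$ to be a fixed instanton and $h_n<0$ proves the first claim. If the second fails, Lemma 2 provides $h_n\downarrow0$ and paths as above with $I(v_n)\le S+o(h_n)$. Then $I(u_n)\to S$, so Lemma 3 applies along a subsequence. Since $I(u_n)\ge S$ and $\zeta>0$, this contradicts Eq. (A2). ∎

### 4. Holding and repairing one oscillator

**Lemma 5.** *Let $g$ have positive gain and let $\lambda$ be small. There are $r\in(0,0.1)$, $S_+\in(S,S+1)$, an integer $\ell_0$, and a finite list of controls supported in $[0,\ell_0]$ with costs below $S$, such that the following hold for every $h\in[\lambda\delta,\lambda]$.*

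*(a) If $I(u)\le S_+$, an orbit started in $[-r,r]$ spends total time less than $\ell_0$ outside $[-r/2,r/2]$.*

*(b) For each $x(0)\in[-\pi,\pi]$, some control in the list gives $|x(\ell_0)|\le r/2$.*

*Proof.* Take $S_+=S+c\lambda\delta/2$, with $c$ from Lemma 4. For small $r$, Lemmas 2 and 4 confine the orbit in (a) to $|x|<\theta_h-r$. In this region, $xF_h(x)\le-c'x^2$ with $c'>0$ independent of $h$. Thus $\frac d{dt}x^2\le-c'x^2+u^2/c'$. This bounds $\int x^2dt$ and proves (a).

For (b), use $F_h(\theta-\pi)=F_{-h}(\theta)$ and $S(-h)<S$. Lemma 2 gives a control $v$ of cost below $S$, with compact support in $[0,\infty)$, that carries $-\pi$ above $-\theta_h$. Under the same control, the orbit from $0$ stays below $\theta_h$. By comparison, all orbits from $[-\pi,0]$ converge uniformly to $0$. The control $-v$ handles $[0,\pi]$.

These two controls also work for nearby $h$, and $[-r/2,r/2]$ is forward invariant once a control has ended. Compactness of $[\lambda\delta,\lambda]$ gives a finite list and a common $\ell_0$. ∎

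We also need coarser versions of these properties at $h=0$.

(a′) If $I(u)\le1/100$, an orbit started within $0.5$ of a point of $\pi\mathbb Z$ stays within $0.6$ of it, and is within $0.4$ of it at all times $t\ge4$.

(b′) There are an integer $\ell_1\ge4$ and a finite list of controls, supported in $[0,\ell_1]$ and with costs below $1/200$, such that from each starting point one of them leads to within $0.4$ of $\pi\mathbb Z$ at time $\ell_1$.

For (a′), note that $\frac d{dt}x^2\le-x^2/2+2u^2$ on $|x|\le\pi/4$. Hence $x(t)^2\le0.25e^{-t/2}+0.08$. For (b′), use the zero control unless the starting point is a barrier, where an arbitrarily small push suffices. Compactness of the circle then gives a common $\ell_1$.

## Appendix B: Details of the network calculation

We prove Theorem 3. An event is *likely* if it fails with probability exponentially small in $N$, at a rate that may depend on all other parameters. Elsewhere in this appendix, constants do not depend on $T$, $\alpha$, or $N$, and $o(1)$ refers to $T\to0$.

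Put $\rho=e^{-(S+2)/T}$ and assume $\alpha\le\rho$. By Hoeffding's inequality, the number that occur among at most $N$ independent events is within $\rho N$ of its mean, except with probability $2e^{-2\rho^2N}$. We apply this, sometimes conditionally on the past, a bounded number of times per unit time. It is therefore likely that all these estimates hold up to $t_*=e^{\rho^2N}$.

### 1. Gauge fixing

Shift $\theta_i$ by $\pi$ wherever the target has $\xi_i=-1$. The target becomes $(1,\dots,1)$, and the other pattern elements remain independent uniform signs. Let $f$ and $\kappa$ belong to the target's bank, and put $g=\kappa f$. Define

$$
w=\frac1N\sum_i\cos2\theta_i,\qquad M=\frac1N\sum_if(\theta_i),\qquad D=\frac1N\sum_i\sin^4\theta_i.
$$

For the non-target patterns, let $\mathbf q$ be the vector with entries $q^{a\mu}=N^{-1}\sum_i\xi_i^{a\mu}f_a(\theta_i)$. The crosstalk at site $i$ is $z_i=\sum_a|\sum_\mu\xi_i^{a\mu}q^{a\mu}|$. With $X_i(t)=\int_0^t\eta_i\,ds$, Eq. (2) becomes

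$$
d\theta_i=\big[-w\,b(\theta_i)+\lambda Mg'(\theta_i)+R_i\big]dt+dX_i,\qquad|R_i|\le Cz_i|\sin\theta_i|. \tag{B1}
$$

Let $\sigma$ be the first time at which

$$
|\mathbf q|^2\ge T^{3/2},\qquad D\ge T^{3/2},\qquad m\le\delta,\qquad\text{or}\qquad t=t_*. \tag{B2}
$$

We analyze the dynamics up to $\sigma$ and then determine which condition ends it.

### 2. Crosstalk

An $n\times p$ matrix of independent signs has norm at most $C(\sqrt n+\sqrt p+s)$, except with probability $2e^{-s^2}$ [12, Theorem 4.4.5]. Apply this to the matrix $\Xi_a$ of non-target patterns in bank $a$. Apply it also, with a union bound, to all submatrices with $\lceil\rho N\rceil$ rows. It is likely that $\|\Xi_a\|^2\le CN$ and that all these submatrices have squared norm at most $CN\rho\ln(1/\rho)$. Consequently,

$$
\frac1N\sum_iz_i^2\le C|\mathbf q|^2,\qquad\frac1{|J|}\sum_{i\in J}z_i^2\le\frac{C|\mathbf q|^2}T\quad\text{whenever }|J|=\lceil\rho N\rceil. \tag{B3}
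$$

For a vector $\mathbf y$ with bounded entries that is independent of $\Xi_a$, the coordinates of $\Xi_a^{\mathsf T}\mathbf y$ are independent and sub-Gaussian given $\mathbf y$. By Bernstein's inequality [12, Theorem 2.8.1], it is likely that

$$
|\Xi_a^{\mathsf T}\mathbf y|/N\le C\sqrt\alpha. \tag{B4}
$$

Before $\sigma$, the second bound in Eq. (B3) is at most $CT^{1/2}$. Hence fewer than $\lceil\rho N\rceil$ sites have $z_i>T^{1/5}$, and

$$
\sum_i(z_i-T^{1/5})_+\le C\rho NT^{1/4}.
$$

A *unit interval* will mean $[j,j+1]\cap[0,\sigma]$ with $j$ an integer. Integrating the last bound shows that, in each unit interval, all but $\rho N$ sites satisfy $\int z_i\,dt\le2T^{1/5}$. We call these sites *quiet* in that interval.

### 3. Comparison with one oscillator

Call a site *calm* in a unit interval if $X_i$ varies by at most $T^{2/5}$ over $[j,j+1]$. The supremum of a continuous Gaussian process has a Gaussian tail, so this fails with probability at most $C\exp(-cT^{-1/5})$. It is likely that all but $T^4N$ sites are calm in each unit interval.

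Since $|f(\theta)-\cos\theta|\le C\sin^2\theta$, we have $|1-w|+|M-m|\le C\sqrt D=o(1)$ before $\sigma$. The absolute drift in Eq. (B1), averaged over sites, is at most $C(D^{1/4}+|\mathbf q|)=o(1)$. Thus $m$ changes by $o(1)$ in each unit interval.

Given a tolerance $\Delta$, say that site $i$ *follows* $u$ on $[t,t']$ if

$$
\Big|X_i(s)-X_i(t)-\int_t^su\Big|\le\Delta\qquad(t\le s\le t').
$$

Consider a site that is quiet and follows $u$ on an interval of length at most $2\ell$, where $\ell\ge1$. Start an orbit of Eq. (3) from its position at any time in that interval. By Gronwall's inequality, their distance until the end of the interval, or until $\sigma$, is at most

$$
\begin{cases}e^{C\ell}[\Delta+o(1)]&\text{for }h=\lambda m,\\[2pt] e^{C\ell}[\Delta+\lambda+o(1)]&\text{for }h=0.\end{cases} \tag{B5}
$$

Here $m$ may be evaluated at any time in the interval up to $\sigma$, and $C$ is independent of $\ell$ and of $\lambda\le1$.

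### 4. Counting errors

Fix an integer $\ell$, a tolerance $\Delta$, and costs $s_-<s_+\le S+1$. Fix also a finite list of controls supported in $[0,\ell]$ with costs below $s_-$. In the rest of this appendix, put $\mathsf t_n=n\ell$ for $n\ge0$ and $\mathsf t_{-1}=0$. At each $\mathsf t_n$, label every site good or bad using only the history up to $\mathsf t_n$. Let $Y_n$ be the bad fraction.

**Lemma 6.** *Suppose that, whenever $\mathsf t_{n+1}\le\sigma$, a site that is quiet on $[\mathsf t_{n-1},\mathsf t_{n+1}]$ is good at $\mathsf t_{n+1}$ in each of the following cases.*

*(i) It is good at $\mathsf t_n$ and follows some control of cost at most $s_+$ on $[\mathsf t_{n-1},\mathsf t_{n+1}]$.*

*(ii) On $[\mathsf t_n,\mathsf t_{n+1}]$, it follows a time-shifted control from the list, assigned to it by the history up to $\mathsf t_n$.*

*Then there are $L$ and $c>0$ such that, for small $T$, it is likely that*

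$$
Y_n\le(1-\gamma)^{\lfloor n/L\rfloor}Y_0+e^{-c/T}\quad\text{for all }\mathsf t_n\le\sigma,\qquad\gamma=\tfrac12e^{-s_-/T}. \tag{B6}
$$

*Proof.* We use the large deviation principle for Gaussian measures [13, Sec. 3.4]. As $T\to0$, the increments of $X_i$ on a fixed interval satisfy this principle in the uniform norm, with speed $1/T$. The rate of a path is the least cost of a control that integrates to it. This identification follows from $\tau\dot\eta_i+\eta_i=\sqrt{2T}\,\dot W_i$, where $W_i$ is a Brownian motion, and from $\int(u+\tau\dot u)^2dt=\|u\|^2$. For the noise restarted from zero, a control supported in $[0,\ell]$ likewise has rate $I(u)$.

Fix $s\in(s_-,s_+)$. By the large deviation upper bound, a site follows no control of cost at most $s_+$ on $[\mathsf t_{n-1},\mathsf t_{n+1}]$ with probability at most $e^{-s/T}$. These events are independent across sites. Including the sites that are not quiet, at most $Ce^{-s/T}N$ good sites turn bad in one step.

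Next we count repairs. For $\tau=0$, the events in (ii) are independent across sites given the past. By the large deviation lower bound, each has conditional probability at least $e^{-s_-/T}$. We take $L=1$.

For $\tau>0$, the future noise is $e^{-(t-\mathsf t_n)/\tau}\eta_i(\mathsf t_n)$ plus an independent copy restarted from zero. The same conclusion therefore holds for sites with $\tau|\eta_i(\mathsf t_n)|\le\Delta/2$. Choose $C_0$, independent of $T$, so that $|\eta_i|>C_0$ has probability at most $\rho$. Choose $L$ with $\tau C_0e^{-(L-1)\ell/\tau}\le\Delta/4$. Given the past, sites with $|\eta_i(\mathsf t_n)|\le C_0$ independently satisfy $\tau|\eta_i(\mathsf t_{n+L-1})|\le\Delta/2$, each with probability at least $1/2$.

Apply Hoeffding's inequality to each of these stages. At least $(\gamma Y_n-C\rho)N$ of the sites that are bad at $\mathsf t_n$ are good at $\mathsf t_{n+L}$. Hence, up to $\sigma$,

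$$
Y_{n+1}\le Y_n+Ce^{-s/T},\qquad Y_{n+L}\le(1-\gamma)Y_n+Ce^{-s/T}.
$$

Iteration gives Eq. (B6), since $s>s_-$. ∎

### 5. Localization in the wells

First apply Lemma 6 with $\ell=\ell_1$, $s_-=1/200$, and $s_+=1/100$. Call a site good if it is within $0.5$ of $\pi\mathbb Z$. Choose $\Delta$ and $\lambda$ so small that the second bound in Eq. (B5) is below $0.1$. Properties (a′) and (b′) then give hypotheses (i) and (ii), and $Y_0=0$. Using (a′) again, in each unit interval all but $e^{-c/T}N$ sites stay within $0.7$ of one point of $\pi\mathbb Z$.

Fix $t\le\sigma$. Consider the $\lceil1/T\rceil$ most recent unit intervals, or all of them if there are fewer. All but $T^2N$ sites are quiet, calm, and within $0.7$ of one well throughout these intervals. For such a site, the displacement $y$ from the well satisfies

$$
dy=-\Gamma(s)y\,ds+dX_i,\qquad\Gamma\ge\tfrac12-Cz_i,\qquad|\Gamma|\le C(1+z_i).
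$$

Here we used $b(y)/y\ge0.7$, $|g'|\le C|y|$, and the smallness of $\lambda$. Solving this linear equation and integrating by parts, we obtain on each unit interval

$$
|y(s)|\le e^{-(s-j)/2+o(1)}|y(j)|+CT^{2/5}.
$$

The initial displacement is either zero or is damped by a factor $e^{-c/T}$. Thus $|y(t)|\le CT^{2/5}$, and

$$
D(t)\le CT^{8/5}\qquad(t\le\sigma). \tag{B7}
$$

For small $T$, the second condition in Eq. (B2) is therefore never met.

### 6. Selection of a well

Suppose that $g$ has positive gain. Apply Lemma 6 again, now with $\ell=\ell_0$, $s_-=S$, and $s_+=S_+$. Call a site good at $\mathsf t_n$ if it came within $r$ of $2\pi\mathbb Z$ during $[\mathsf t_{n-1},\mathsf t_n]$. Use $h=\lambda m(\mathsf t_n)\in[\lambda\delta,\lambda]$, and choose $\Delta$ so that the first bound in Eq. (B5) is below $r/2$.

By Lemma 5(a), the orbit started at such a visit is within $r/2$ of $2\pi\mathbb Z$ at some time in $[\mathsf t_n,\mathsf t_{n+1}]$. This gives hypothesis (i). Lemma 5(b) gives hypothesis (ii).

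Let $Y(t)$ be the fraction of sites farther than $0.7$ from $2\pi\mathbb Z$. By the preceding subsection, $Y(t)\le Y_n+e^{-c/T}$ for $\mathsf t_n\le t\le\min(\mathsf t_{n+1},\sigma)$. Eq. (B6) therefore provides a time $t_0$, independent of $\alpha$ and $N$, such that

$$
Y(t)\le Y(0)+e^{-c/T}\quad(t\le\sigma),\qquad Y(t)\le e^{-c/T}\quad(t_0\le t\le\sigma). \tag{B8}
$$

If $g$ has negative gain, then $-g$ has positive gain. Shifting the phase by $\pi$ replaces $g$ with $-g$ in Eq. (3). Thus Eq. (B8) holds with $\pi+2\pi\mathbb Z$ in place of $2\pi\mathbb Z$.

### 7. The initial transient

We next control $\mathbf q$ up to $t_0$. Let $\bar{\boldsymbol\theta}$ solve Eq. (B1) with $R_i=0$, using the same cue and noise. It is independent of the non-target patterns. Let $\bar{\mathbf q}$ be $\mathbf q$ evaluated at $\bar{\boldsymbol\theta}$.

By Eq. (B4), it is likely that $|\bar{\mathbf q}|\le C\sqrt\alpha$ at all multiples of $\alpha$ in $[0,t_0]$. Over an interval of length $\alpha$, the squared range of $X_i$ has mean at most $C\alpha$. Truncate these squared ranges at $1$ and apply Hoeffding's inequality to their average. Since the drift is bounded, the waveforms are bounded and Lipschitz, and $\|\Xi_a\|\le C\sqrt N$, the bound $|\bar{\mathbf q}|\le C\sqrt\alpha$ is likely to hold throughout $[0,t_0]$.

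Put $d=|\boldsymbol\theta-\bar{\boldsymbol\theta}|/\sqrt N$. The drift without $R_i$ is Lipschitz in this norm, uniformly in $N$. Eq. (B3) and the bound on $\|\Xi_a\|$ give

$$
d(t)\le C\int_0^t(d+|\mathbf q|)\,ds,\qquad|\mathbf q|\le Cd+|\bar{\mathbf q}|.
$$

By Gronwall's inequality, $|\mathbf q|\le Ce^{Ct_0}\sqrt\alpha$ on $[0,t_0]$. For small enough $\alpha$, the first condition in Eq. (B2) is not met by time $t_0$.

### 8. Determination of the outcome

*Positive gain.* We have $m\ge1-2Y-C\sqrt D$ and $1-2Y(0)=m(0)\ge2\delta$. Eqs. (B7) and (B8) give $m\ge2\delta-o(1)>\delta$ up to $\sigma$, so the third condition in Eq. (B2) is never met.

For $t_0\le t\le\sigma$, write $f_a(\theta_i)=1+[f_a(\theta_i)-1]$. Applying Eq. (B4) to the constant vector gives

$$
|\mathbf q|^2\le C\alpha+\frac CN\sum_{a,i}[f_a(\theta_i)-1]^2\le C(\alpha+D+Y)\le CT^{8/5}<T^{3/2}.
$$

The first condition is therefore never met either, and $\sigma=t_*$. On $[t_0,t_*]$, we have $m\ge1-CT^{4/5}\ge1-\delta$. The bank is retrieved.

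*Negative gain.* If $\sigma>t_0$, Eqs. (B7) and (B8) give $m(t_0)\le-1+o(1)$, contrary to the definition of $\sigma$. Hence $\sigma\le t_0$. The other conditions in Eq. (B2) have been excluded on $[0,t_0]$ for large $N$, so $m(\sigma)=\delta$. The bank is erased. ∎
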